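# Correlated Rules in Tree-Structured Probabilistic CP-Nets: Lower Bounds and a Sharp Threshold for Dominance

Claude

*Autonomous unpublished manuscript*

## Abstract

Bigot, Fargier, Mengin and Zanuttini showed that the probability of dominance in binary, tree-structured probabilistic CP-nets is fixed-parameter tractable in the distance $k$ between the outcomes. They suggested that the result carries over, with few calls to an inference oracle, when a Bayesian network correlates the rules. We show that a deterministic algorithm needs $\Theta(2^n)$ calls already for $k=2$, and we classify exact computation over all subgraph-closed classes of Bayesian network skeletons. Our main result is a sharp threshold for forest-shaped Bayesian networks, given by the top eigenvalue $\lambda$ of a coupling matrix. If $\lambda\le 2-\delta$ for a fixed $\delta>0$, there is a fixed-parameter randomised approximation scheme. Every weighted tree with $\lambda>2$ yields instances with $k=2$ that are NP-hard to approximate within an exponential factor.

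## 1 Introduction

A probabilistic CP-net (PCP-net) describes an uncertain preference relation by drawing each rule of a CP-net independently. For binary trees on $n$ variables, Bigot *et al.* [2013] compute the probability that one outcome dominates another in time $O(2^{2k^2}n)$, where $k$ counts the variables on which the outcomes differ. Cornelio *et al.* [2021] develop the model further and evaluate an approximation of dominance experimentally.

The rules of real users are seldom independent. Bigot *et al.* therefore close by proposing a Bayesian network over the rules, and state that their result survives with a number of inference calls bounded in terms of $k$. In this paper we determine how much correlation it tolerates. We know of no earlier complexity analysis of this extension.

For exact computation, tractability essentially stops at correlations within disjoint pairs of rules. For pairs, time $4^k$ times a polynomial suffices, and the base cannot go below 2 under the Strong Exponential Time Hypothesis. With triples the problem is #P-hard at $k=2$. For approximation with relative error, forest-shaped Bayesian networks are tractable below the eigenvalue 2 and hard above it.

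It is known that combining two tractable models with different structures can be hard [Vergari *et al.*, 2021]. The work closest to our threshold concerns the Ising model. Our algorithm builds on Weitz [2006], Anari *et al.* [2020] and Chen *et al.* [2020]. Our reduction follows the scheme of Sly [2010] and Sly and Sun [2012], with ferromagnetic gadgets joined by weak antiferromagnetic links as in Galanis *et al.* [2024]. Those reductions rest on a detailed analysis of regular graphs with uniform couplings. We need gadgets built from an arbitrary weighted tree. We obtain them from a first-moment estimate, in the spirit of Dyer *et al.* [2002], followed by Ramsey's and de Finetti's theorems.

Sections 2 and 3 give the definitions. Section 4 treats exact computation and Section 5 proves the threshold.

## 2 Background

**Conditional Preference Networks** We consider CP-nets [Boutilier *et al.*, 2004] over $n$ Boolean variables whose structure $G$ is *tree-structured*: it is acyclic and each variable has at most one parent. A variable $X$ with a parent has two *rules* $a_X,b_X\in\{0,1\}$, which form its *table*. They give the less preferred value of $X$ when the parent is 0 and 1, respectively. A root has the single rule $a_X$.

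A *worsening flip* changes one variable to its currently less preferred value. We write $o\succ o'$ if a nonempty sequence of worsening flips leads from $o$ to $o'$. After renaming values, we assume that $o$ is 0 everywhere and that $o'$ is 1 exactly on a set $D$ of size $k\geq1$.

**Complexity** The Strong Exponential Time Hypothesis (SETH) says that for every $\varepsilon>0$ there is a $w$ such that $w$-SAT on $t$ variables has no $O((2-\varepsilon)^t)$ algorithm [Impagliazzo and Paturi, 2001]. A *randomised approximation scheme* returns, with probability at least $3/4$, a value within a factor $1\pm\varepsilon$ of the answer.

## 3 Correlated PCP-Nets

**Definition 1** (correlated PCP-net). *A correlated PCP-net $\mathcal N=(G,B)$ consists of a tree-structured $G$ and a Bayesian network $B$ whose nodes are the rules of $G$. The conditional probabilities of $B$ are rational and listed explicitly.*

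We write $|\mathcal N|$ for the encoding length. The *skeleton* of $B$ is its underlying undirected graph, which is edgeless for ordinary PCP-nets. We call $B$ *forest-shaped* if each node has at most one parent. Inference in such networks takes polynomial time.

**Example 1.** *Take the chain $W\to X\to Y\to Z$, with $a_W=1$, table $(1,0)$ on $X$ and table $(0,1)$ on $Z$. Then $0000\succ1001$ holds if and only if $a_Y\ne b_Y$, because $Y$ must change and change back. With both rules of $Y$ unbiased, their correlation can give dominance any probability between 0 and 1.*

**Definition 2** (strength, coupling matrix). *Let $B$ be forest-shaped. The strength of an edge $e$ with transition probabilities $P_{xy}$ is*
$$\theta_e=\frac{\left|\sqrt{P_{00}P_{11}}-\sqrt{P_{01}P_{10}}\right|}{\sqrt{P_{00}P_{11}}+\sqrt{P_{01}P_{10}}}.$$
*The denominator vanishes only if the child is constant, and then we set $\theta_e=0$. The coupling matrix $K$ has $K_{uv}$ equal to the product of the strengths on the path between $u$ and $v$, with $K_{uu}=1$, and $K_{uv}=0$ if there is no path. Its largest eigenvalue is written $\lambda(B)$.*

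The strength is the absolute value of Yule's coefficient of colligation. It does not change when a node is negated. A node that copies its parent with probability $(1+\theta)/2$ gives strength $|\theta|$. Independent rules give $\lambda(B)=1$.

**Reasoning Tasks** We wish to compute or approximate $p=\Pr_B[o\succ o']$. Small additive error is easy to reach by sampling. We study relative error, which is what conditioning on an observed comparison calls for.

## 4 Complexity of Dominance Testing

### 4.1 Construction

We first put the flip-counting argument of Boutilier *et al.* [2004] and Bigot *et al.* [2013] in a convenient form. The *demand* $\mathrm{dem}_X(r)$ is the number of flips that $X$ needs from its parent in order to flip $r$ times. A root uses the row $(a_X,a_X)$.

| $(a_X,b_X)$ | $r=0$ | $r=1$ | $r\ge2$ |
|---|---|---|---|
| $(1,0)$ | 0 | 0 | $r-1$ |
| $(0,1)$ | 0 | 1 | $r$ |
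| $(1,1)$ | 0 | 0 | $\infty$ |
| $(0,0)$ | 0 | $\infty$ | $\infty$ |

Working up from the leaves, let $r(X)$ be the least nonnegative integer that has the parity of $o'[X]$ and is at least $\mathrm{dem}_C(r(C))$ for every child $C$. The computation *fails* if some $\mathrm{dem}_X(r(X))$ is infinite.

**Lemma 1.** *We have $o\succ o'$ if and only if the computation does not fail.*

*Proof.* Suppose that $X$ flips $f(X)$ times in a worsening sequence, so that $f(X)$ has the parity of $o'[X]$. One flip requires a rule equal to 1. Two or more require $a_X\neq b_X$, with a parent flip between consecutive flips of $X$. If $a_X=0$, a parent flip must also precede the first one. Hence $\mathrm{dem}_X(f(X))$ is finite, and is at most the number of flips of the parent if there is one. Demands are nondecreasing in $r$, so induction gives $r\le f$ and no failure.

Conversely, build a sequence by inserting the flips of one variable at a time, parents first. The flips of a parent $Y$ divide the sequence into phases $0,\dots,r(Y)$. Insert the $i$th flip of its child $X$ in phase $i-1$ if $a_X=1$, and in phase $i$ otherwise. These phases exist, the new flips are worsening, and earlier flips remain so. By parity the sequence ends in $o'$. □

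A *box* is a conjunction of literals on rules and of constraints $a_X\ne b_X$. Let $\partial$ consist of $D$ and of those children of variables in $D$ that have a descendant in $D$. A variable in $\partial\setminus D$ can be recovered from any nearest descendant in $D$, so $|\partial|\le2k$.

**Proposition 1.** *The event $o\succ o'$ is a disjoint union of at most $4^k$ boxes, which can be listed in time $4^kn^{O(1)}$. It is also a disjoint union of at most $2^{n-1}$ conjunctions of literals.*

*Proof.* Visit the variables bottom-up. The constraints imposed so far will determine $r(X)$ when $X$ is reached. If $r(X)=0$, impose nothing. Otherwise there are three cases.

- If $X$ is a root, impose $a_X=1$ when $r(X)=1$, and discard the branch when $r(X)\geq2$.
- If $X$ and its parent lie outside $D$, impose $a_X\ne b_X$. The demand is $r(X)$ or $r(X)-1$. Both counts are even, so the effect on the parent is the same.
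- Otherwise $X\in\partial$. Branch on $a_X$. Avoiding failure then either fixes $b_X$ or leaves it free, and the demand is determined.

This gives at most $2^{|\partial|}$ boxes. If we also branch in the second case, we obtain conjunctions of literals, with at most two choices for each non-root. □

All our lower bounds use one family of chains. In order, the chain lists $Z_0$; then, for each $j=1,\dots,t$, a variable $H_j$, a set of variables $S_j$, and $Z_j$; and finally an arbitrary tail. Put $D=\{Z_0,\dots,Z_t\}$. Fix $a_{Z_0}=1$ and, for $j\geq1$, fix $(a_{H_j},b_{H_j})=(1,0)$ and $b_{Z_j}=1$. Write $h_j=1-a_{Z_j}$.

**Lemma 2.** *In this chain, $o\succ o'$ if and only if $a_X\ne b_X$ whenever $X\in S_j$ and $h_j=1$.*

*Proof.* The tail has count 0, so $r(Z_t)=1$. Suppose that $r(Z_j)=1$. If $h_j=0$, then $S_j$ and $H_j$ have count 0. If $h_j=1$, they have count 2, and failure is avoided exactly when $a_X\neq b_X$ throughout $S_j$. In either case $H_j$ demands at most 1, so $r(Z_{j-1})=1$. □

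**Lemma 3** (gluing). *Given a Bayesian network on $N$ binary nodes and a set of disjoint pairs of nodes, one can build in polynomial time a chain instance with $k=2$ and $n\le N+3$ in which $p$ is the probability that every pair agrees. Its network is the given one, with some nodes negated and with isolated constants added.*

*Proof.* Take $t=1$ and $h_1=1$. For each pair $(u,v)$, put in $S_1$ a variable $X$ with $a_X=u$ and $b_X=\neg v$. Use the unpaired nodes as rules of the tail, and make all remaining rules constant. □

### 4.2 Calls to an Inference Oracle

An *inference call* returns the probability under $B$ of a conjunction of literals. In this subsection $B$ may have any size, and is accessible only through such calls.

**Theorem 1.** *The value $p$ can always be computed with $2^{n-1}$ calls. For $n\ge4$, every deterministic algorithm that decides whether $p>0$ needs at least $2^{n-3}-1$ calls on some chain instance with $k=2$.*

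*Proof.* The upper bound is Proposition 1. For the lower bound, use Lemma 2 with $t=1$, $h_1=1$, no tail, and $m=|S_1|=n-3$. View functions of the free rules $(a,b)\in\{0,1\}^m\times\{0,1\}^m$ as matrices. A conjunction has rank at most 1. Dominance holds on $A=\{(a,\bar a)\}$, which meets each row and each column once.

Run the algorithm on the uniform distribution $\mu$ on the complement of $A$. Suppose that it makes $q<2^m-1$ calls. The queried conjunctions and the constant 1 span a space $W$ of matrices of rank less than $2^m$.

Let $W_0$ consist of the members of $W$ that vanish outside $A$. The rank of such a matrix is its number of nonzero entries. A generic member of $W_0$ is nonzero wherever any member is. Hence all of $W_0$ vanishes at some $z\in A$.

By linear algebra there are rationals $c_y$ with $f(z)=\sum_{y\notin A}c_yf(y)$ for all $f\in W$. For small rational $\varepsilon>0$,
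$$\mu'=\mu+\varepsilon\Big(\delta_z-\sum_{y\notin A}c_y\delta_y\Big)$$
is a probability distribution that gives the same answers as $\mu$. Every distribution is represented by some Bayesian network. But $\mu(A)=0<\mu'(A)$, so the algorithm errs on one of the two. □

This contradicts the closing claim of Bigot *et al.* Their argument treats the unrolled formulas as conjunctions of literals, whereas Rule 1 of their Table 1 contributes constraints $a_X\neq b_X$. These are harmless under independence, so their theorem for ordinary PCP-nets stands.

### 4.3 Correlated Pairs

**Theorem 2.** *Fix a rational $\rho\in(0,1)$. Consider chain instances whose skeleton is a matching, with all strengths at most $\rho$. Computing $p$ is #P-hard, and approximating it within a factor 2 is NP-hard. Under SETH, no deterministic algorithm gives such an approximation in time $(2-\varepsilon)^k|\mathcal N|^{O(1)}$ for any $\varepsilon>0$.*

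*Proof.* Fix $w\geq3$, and let $\varphi$ be a $w$-CNF formula over $h_1,\dots,h_t$. We use the chain of Lemma 2, so $k=t+1$.

Let $J\subseteq\{1,\dots,t\}$ have size $d$ with $1\le d\le w$, and let $\tau$ be rational with $|\tau|\le\rho^w$. A *relay* for $(J,\tau)$ consists of fresh variables $X_1,\dots,X_d$, one in each $S_j$ with $j\in J$. Its rules are independent of all other rules.

If $d=1$, set $a_{X_1}=0$ and $\Pr[b_{X_1}=1]=(1+\tau)/2$. If $d\geq2$, set $a_{X_1}=b_{X_d}=0$. Let the pairs $(b_{X_i},a_{X_{i+1}})$ be independent, with uniform marginals and agreement probability $(1+\rho_i)/2$. Choose rational $|\rho_i|\le\rho$ with $(-1)^d\prod_i\rho_i=\tau$.

Put $\chi_i=(-1)^{a_{X_i}+b_{X_i}}$. The product of a nonempty proper subset of the $\chi_i$ involves exactly one member of some pair, so its mean is 0. The full product has mean $(-1)^d\tau$. Expanding $\prod_{i\in I}(1-\chi_i)/2$ gives
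$$\Pr[a_{X_i}\neq b_{X_i}\text{ for all }i\in I]=\begin{cases}2^{-|I|}&\text{if }|I|<d,\\ 2^{-d}(1+\tau)&\text{if }|I|=d.\end{cases}$$

Let $V(h)$ be the number of violated clauses. Expand it, clause by clause, into a constant plus nonconstant multilinear monomials with coefficients $\pm1$. Put $\gamma=1+\rho^w$, and choose $L=O(t)$ with $\gamma^L\ge2^{t+3}$. For each monomial $\pm\prod_{j\in J}h_j$, add $L$ relays on $J$ with $1+\tau=\gamma^{\mp1}$.

Finally, draw the $h_j$ independently, with odds $2^{|S_j|}:1$ in favour of 1. These odds cancel the powers of 2 above, so
$$p=C\sum_{h\in\{0,1\}^t}\gamma^{-LV(h)}$$
for an easily computed rational $C>0$. Thus $p/C$ exceeds the number of models of $\varphi$ by an amount in $[0,1/8]$. The exact value gives that number, and a factor-2 approximation decides satisfiability. For each fixed $w$ the construction is polynomial, and the three claims follow. □

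One might repair the oracle claim by taking whole tables as the nodes of $B$, and letting a call restrict each table to a set of values. A box is then one call, so $4^k$ calls suffice. The time bound of Theorem 2 still applies, since each relay is a Markov chain of tables.

### 4.4 Classification

Write $mK_2$ for $m$ disjoint edges and $mP_3$ for $m$ disjoint paths on three vertices.

**Theorem 3.** *Let $\mathcal H$ be a class of graphs closed under taking subgraphs and adding isolated vertices. Consider correlated PCP-nets with skeleton in $\mathcal H$.*

1. *If $\mathcal H$ omits some $mK_2$, then $p$ is computable in polynomial time.*
2. *If $\mathcal H$ contains every $mK_2$ but omits some $mP_3$, then $p$ is computable in time $4^k|\mathcal N|^{O(1)}$, and the lower bounds of Theorem 2 hold.*
3. *If $\mathcal H$ contains every $mP_3$, then computing $p$ is #P-hard on chains with $k=2$.*

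*Proof.* In case 1 take a maximal set of disjoint edges of the skeleton, and in case 2 a maximal set of disjoint three-vertex paths. Its vertex set $S$ has bounded size. Enumerate the values of $S$ and of its parents in $B$. Since probabilities are listed explicitly, there are at most $(2|\mathcal N|)^{|S|}$ choices. For each, the joint probability factorises over single rules in case 1, and over disjoint sets of at most two rules in case 2.

In case 1 we use dynamic programming on $G$. All counts $r(X)$ are at most $n$. For each $X$ and $r$, compute the total weight of the assignments to rules strictly below $X$ that avoid failure and give $r(X)=r$. Summing over the tables of $X$ gives the weight of each demand of $X$. The weight of "all children demand at most $j$" is a product over the children, and differences in $j$ give the weights for their parent.

In case 2 we sum over the boxes of Proposition 1. Within a box, each rule lies in at most one binary factor and at most one constraint $a_X\ne b_X$. These form disjoint paths and cycles, each of which is summed by multiplying $2\times2$ matrices. The lower bounds are those of Theorem 2.

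In case 3 we reduce from counting the independent sets of a cubic graph $(V,E)$, which is #P-hard [Greenhill, 2000]. For each vertex, take a three-node path whose nodes all equal one fair bit. For each edge, take two nodes uniform on $\{00,01,10\}$. Pair the nodes according to the incidences of the graph. All pairs agree with probability $2^{-|V|}3^{-|E|}$ times the number of independent sets. Now apply Lemma 3. □

For randomised approximation, the base 2 in Theorem 2 is the largest that can hold for all $\rho$.

**Proposition 2.** *Suppose that the skeleton is a matching with strengths at most $\rho<1$, and put $\Lambda=\big(\frac{1+\rho}{1-\rho}\big)^2$. There is a randomised approximation scheme for $p$ with running time $(2\Lambda^8)^k(|\mathcal N|/\varepsilon)^{O(1)}$.*

*Proof.* Split dominance into $2^k$ events $E_U$, where $U$ is the set of variables in $D$ with positive demand. The set $U$ determines the set $A$ of variables outside $\partial$ with positive count. By the proof of Proposition 1, $E_U$ says that $a_X\ne b_X$ on $A$ and that the assignment $\sigma$ to the rules of $\partial$ lies in some set $\Sigma_U$.

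Let $\nu$ be the product of the marginals of these at most $4k$ rules. Run the dynamic program of case 1 with all other tables fixed to $(1,0)$ and with demands restricted according to $U$. This computes $\nu(\Sigma_U)$ and allows sampling from $\nu(\cdot\mid\Sigma_U)$. The value $W(\sigma)=\Pr[\sigma,\ a_X\neq b_X\text{ on }A]$ is computable as in case 2, and
$$\Pr[E_U]=\nu(\Sigma_U)\,\mathbb E_\nu[W(\sigma)/\nu(\sigma)\mid\Sigma_U].$$

Replacing a pair by the product of its marginals changes any probability by a factor of at most $\Lambda$. Doing this to the pairs that meet the rules of $\partial$ shows that $W/\nu$ varies by a factor of at most $\Lambda^{8k}$. So $O(\Lambda^{8k}/\varepsilon^2)$ samples suffice by Chebyshev's inequality. Taking medians of $O(k)$ runs handles all $U$ at once. □

## 5 Complexity of Approximation

From now on $B$ is forest-shaped.

### 5.1 Efficient Approximation

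For a positive distribution on $\{0,1\}^N$, the *influence matrix* has zero diagonal and entries $\Psi_{uv}=\Pr[v=1\mid u=1]-\Pr[v=1\mid u=0]$. *Glauber dynamics* repeatedly resamples a random coordinate given the others. We use Theorem 1.3 of Anari *et al.* [2020]: if the largest eigenvalue of $\Psi$ is at most $\eta_j$ whenever all but $j$ coordinates are fixed, then Glauber dynamics has spectral gap at least
$$\frac1N\prod_{j=2}^N\Big(1-\frac{\eta_j}{j-1}\Big).\tag{1}$$

**Theorem 4.** *Fix $\delta\in(0,1)$. For forest-shaped $B$ with $\lambda(B)\le2-\delta$, there is a randomised approximation scheme for $p$ with running time $4^k(|\mathcal N|/\varepsilon)^{O(1)}$. The exponent depends on $\delta$.*

*Proof.* By Proposition 1 and median amplification, it suffices to approximate the probability of one box in polynomial time.

**A spin system.** Since $\lambda(B)\ge1+\theta_e$, every strength is at most $1-\delta$. So each node is either constant or has only positive conditional probabilities. Substitute the constants and the literals of the box, and propagate them through the constraints $a_X\ne b_X$. A contradiction means probability 0.

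Otherwise, merge $a_X$ with $\neg b_X$ for each remaining constraint, and call these two rules *partners*. Absorb loops into vertex weights. Up to a known factor, the probability is now the partition function of a multigraph $H$ with positive vertex weights and positive edge factors $\psi_e$ of strength $\theta_e$. Fixing vertices gives a system of the same kind on an induced subgraph.

**Influences are bounded by paths.** Let $h_v$ be the log ratio of the two weights of $v$, and let $L_u$ be the log odds of $u$. Then $\partial L_u/\partial h_v$ equals $\Psi_{uv}$ for $v\ne u$, and 1 for $v=u$.

Let $e_1,\dots,e_d$ be the edges at $u$, with other ends $u_1,\dots,u_d$. Following Weitz [2006], switch the value of $u$ from 0 to 1 in one edge factor at a time. This gives
$$L_u=h_u+\sum_i\phi_i(L^{(i)}),\qquad \phi_i(x)=\ln\frac{\psi_{e_i}(1,0)+\psi_{e_i}(1,1)e^x}{\psi_{e_i}(0,0)+\psi_{e_i}(0,1)e^x}.$$
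Here $L^{(i)}$ is the log odds of $u_i$ in a system on $H-u$. In that system $e_i$ is dropped, and $e_j$ becomes the vertex weight $\psi_{e_j}(1,\cdot)$ for $j<i$ and $\psi_{e_j}(0,\cdot)$ for $j>i$.

The derivative $\phi_i'$ is the difference of two logistic functions shifted by $\ln\omega$, where $\omega$ is the odds ratio of $\psi_{e_i}$. Hence $|\phi_i'|\le\tanh(|\ln\omega|/4)=\theta_{e_i}$. Induction on the number of vertices gives
$$|\Psi_{uv}|\le\sum_{\text{simple paths }\pi\text{ from }u\text{ to }v}\ \prod_{e\in\pi}\theta_e.$$

**Summing the paths.** A simple path in $H$ splits into nontrivial paths of the forest $B$, each starting at the partner of the node where the previous one ended. Put $R=K-I$. Let $\Pi$ be the 0/1 matrix of the partner relation, and let $Q$ be the 0/1 matrix that assigns the surviving rules to vertices of $H$. Then $|\Psi|$ is bounded entrywise by
$$Q^{\mathsf T}\sum_{\ell\ge0}R(\Pi R)^\ell\,Q.$$
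The matrix $R$ is symmetric and nonnegative, so $\|R\|=\lambda(B)-1\le1-\delta$. Also $\|\Pi\|\le1$ and $\|Q\|^2\le2$. So $\Psi$ has spectral radius at most $2/\delta$, whichever vertices are fixed.

**Sampling and counting.** For $j-1\geq4/\delta$, use $\eta_j=2/\delta$ in (1). The product of these factors is at least $N^{-O(1/\delta)}$.

For smaller $j$, the free vertices span fewer than $2j$ edges, each with odds ratio between $\delta^2/4$ and $4/\delta^2$. Their law is thus a product law times a function whose maximum and minimum have a ratio bounded in terms of $\delta$. So the odds ratio of any two free vertices is bounded, and $|\Psi_{uv}|\le1-c$ for some $c=c(\delta)>0$. We may take $\eta_j=(1-c)(j-1)$.

The gap is therefore inverse polynomial. Every state has probability at least $2^{-\mathrm{poly}(|\mathcal N|)}$, so we can sample approximately in polynomial time, with any vertices fixed. The standard reduction from counting to sampling [Jerrum *et al.*, 1986] completes the proof. □

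### 5.2 Hardness Result

Let $T$ be a finite rooted tree with rational strengths $\theta_e\in(0,1)$. We regard it as a Bayesian network with values $\pm1$, in which the root is fair and each node copies its parent with probability $(1+\theta_e)/2$. Its law $\mu$ is invariant under negating all nodes, and its covariance matrix is exactly $K$.

**Theorem 5.** *Suppose that $\lambda(T)>2$, and let $\rho>0$. There is $c>0$ such that approximating $p$ within a factor $e^{cn}$ is NP-hard on chains with $k=2$. This holds even if every component of $B$ is a copy of $T$ with some nodes negated, a single edge of strength at most $\rho$, or an isolated constant.*

These networks have $\lambda(B)=\lambda(T)$. So the condition of Theorem 4 is tight for every tree shape and every choice of strengths.

A *gadget* consists of finitely many independent copies of $T$, a set of disjoint pairs of their nodes, and a list of unpaired nodes called *ports*. Its *port law* is the law of the ports conditioned on all pairs agreeing. It is invariant under global negation. We first show that $\lambda(T)>2$ allows arbitrarily many ports to stay correlated.

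**Lemma 4.** *There is $c_0>0$ such that, for every large even $s$, some gadget has $s$ ports whose average $\bar y$ satisfies $\mathbb E[\bar y^2]\ge c_0$.*

*Proof.* Fix $s$, and take $N$ copies of $T$, where $N$ is even and tends to infinity. Independently for each $v\in T$, put the $N$ copies of $v$ in uniformly random order. Leave the first $s$ unpaired, and split the others into $P=(N-s)/2$ consecutive pairs. Let $\mathcal A$ be the event that all pairs agree. Probabilities are over both the values and the orders.

Let $N_v$ be the number of copies of $v$ equal to $+1$, and put $m_v=2N_v/N-1$. Given the values, the ordered string for $v$ is uniform among $\binom N{N_v}$ strings. Fix a prefix of length $s$ with $j$ plus signs. The number of these strings that have this prefix and have agreeing pairs is
$$w_j=\binom{P}{(N_v-j)/2},$$
which is 0 unless the lower index is an integer in $[0,P]$. By Stirling's formula, uniformly when all $|m_v|\le1/2$,
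$$\Pr[\mathcal A\mid\text{values}]=2^{-|T|N/2}\exp\Big(\frac N2\sum_vI(m_v)+o(N)\Big).\tag{2}$$
Here $I(m)=\frac12[(1+m)\ln(1+m)+(1-m)\ln(1-m)]$, and $m^2/2\le I(m)\le m^2$.

*Step 1: given $\mathcal A$, some $m_v$ stays away from 0.* Let $x$ be a unit eigenvector of $K$ for $\lambda=\lambda(T)$. For small $\varepsilon>0$, the function $\mu_\varepsilon(\sigma)=\mu(\sigma)(1+\varepsilon\langle x,\sigma\rangle)$ is a probability distribution. Its mean is $\varepsilon\lambda x$, and its relative entropy is
$$\mathrm{KL}(\mu_\varepsilon\|\mu)=\varepsilon^2\lambda/2+O(\varepsilon^3).$$
By the multinomial formula, the empirical law of the $N$ copies is within $O(1/N)$ of $\mu_\varepsilon$ with probability at least $\exp(-N\,\mathrm{KL}(\mu_\varepsilon\|\mu)-o(N))$. With (2), this gives
$$\Pr[\mathcal A]\ge2^{-|T|N/2}e^{gN-o(N)},\qquad g=\frac{\varepsilon^2\lambda(\lambda-2)}4+O(\varepsilon^3).$$
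Since $\lambda>2$, we can fix $\varepsilon$ so that $g>0$.

Choose $\kappa\in(0,1/2)$ with $|T|\kappa^2<g$. It does not depend on $s$. By (2), the values with all $|m_v|<\kappa$ contribute at most $2^{-|T|N/2}e^{gN/2+o(N)}$ to $\Pr[\mathcal A]$. So, given $\mathcal A$, some $|m_v|\ge\kappa$ with probability $1-o(1)$.

*Step 2: the unpaired nodes inherit the bias.* Condition on $\mathcal A$ and on values with $m_v\ge\kappa$; the negative case is symmetric. A prefix for $v$ with $j$ plus signs has probability proportional to $w_j$. If $w_j>0$ and $i=(N_v-j)/2$, then for large $N$
$$\frac{w_{j+2}}{w_j}=\frac{i}{P-i+1}\ge1+\kappa.$$
Put $\gamma=\ln(1+\kappa)/100$. Let $j_1$ be the least integer with the parity of $N_v$ that is at least $(\frac12+2\gamma)s$. For large $s$ we have $2j_1/s-1\le5\gamma$, and hence $\binom s{j_1}\ge2^se^{-25\gamma^2s}/(s+1)$. Comparing with the prefixes that have $j_1$ plus signs, we get
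$$\Pr\big[j\le(\tfrac12+\gamma)s\big]\le\frac{2^s(1+\kappa)^{-\gamma s/2}}{\binom s{j_1}}\le(s+1)e^{-25\gamma^2s}\le\frac14.$$

Thus, given $\mathcal A$, with probability at least $1/2$ the prefix of some $v$ has an average of absolute value at least $2\gamma$. For some fixed $v$ and some fixed orders, this conditional probability is at least $1/(2|T|)$. Take these orders, with the prefix of $v$ as the ports, and set $c_0=2\gamma^2/|T|$. □

Lemma 4 gives no detailed description of the port law. The next lemma obtains one by discarding ports. For a distribution $\xi$ on $[-1,1]$, let $\xi^{(\ell)}$ be the law of $\ell$ signs obtained by drawing $m\sim\xi$ and then drawing the signs independently with mean $m$.

**Lemma 5.** *There is a symmetric $\xi$, not concentrated at 0, such that for every $\ell$ the law $\xi^{(\ell)}$ is a limit of port laws of gadgets.*

*Proof.* In a gadget from Lemma 4, some port $y_0$ has $\mathbb E[y_0\bar y]\ge c_0$. So at least $c_0s/2$ ports $y$ have $\mathbb E[y_0y]\ge c_0/2$. Keep only these, in a fixed order. By Cauchy–Schwarz, the average of any nonempty subset of them has second moment at least $c_0^2/4$.

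Fix $L$. For each $\ell\le L$, colour the increasing $\ell$-tuples of ports by their joint law, rounded to a fine finite grid. If $s$ is large enough, Ramsey's theorem gives $L$ ports among which any two increasing tuples of equal length have laws within total variation distance $1/L$.

Let $L\to\infty$ along a subsequence on which the law of the first $\ell$ ports converges for every $\ell$. The limits define an infinite random sequence of signs, all of whose subsequences have the same law. By the theorem of de Finetti and Ryll-Nardzewski, such a sequence is a mixture of i.i.d. sequences [Kallenberg, 2005, Theorem 1.1].

Let $\xi$ be the law of the mean in this mixture. Its odd moments vanish by negation invariance, so it is symmetric. Its second moment is the limit of the second moments of the averages, so it is at least $c_0^2/4$. □

*Proof of Theorem 5.* For a cubic graph $(V,E)$ with $M$ vertices, put
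$$\mathrm{OPT}=\max_{z\in\{\pm1\}^V}\Big(-\sum_{uv\in E}z_uz_v\Big)=2\,\mathrm{maxcut}-\frac{3M}2.$$
For some $\zeta>0$, it is NP-hard to compute OPT within additive error $\zeta M$ [Berman and Karpinski, 1999; Alimonti and Kann, 2000].

Let $\alpha>0$ be the largest point in the support of $\xi$. Fix a rational $\tau$ with $0<\tau<\min(\rho,\alpha,1/2)$ and an integer $L$, both specified below. Put $q=\xi([\alpha-\tau,\alpha])>0$ and $\Gamma=\big(\frac{1+\tau}{1-\tau}\big)^{3L}$. By Lemma 5, fix a gadget with $3L$ ports whose port law is within total variation distance $1/\Gamma$ of $\xi^{(3L)}$. Let $g_0>0$ be the probability that its pairs agree. None of these choices depends on the graph.

Place a copy of the gadget at each vertex. For each edge $uv$, add $L$ independent *links*. A link consists of two nodes with law $(1-\tau xx')/4$, so its strength is $\tau$. Pair one node with an unused port at $u$ and the other with an unused port at $v$. Lemma 3 gives an instance of the required form, with $n=O(M)$ and
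$$p=g_0^M\,4^{-3LM/2}\,Z,\qquad Z=\mathbb E\prod_{\text{links}}(1-\tau yy').$$
Here $y,y'$ are the two ports of a link, and the gadgets have independent port laws.

Replace the port laws by $\xi^{(3L)}$, one vertex at a time. With the other vertices averaged out, the integrand varies by a factor of at most $\Gamma$ over the ports of that vertex. So each replacement changes the expectation by a factor of at most 2. Hence $|\ln Z-\ln Z^*|\le M\ln2$, where
$$Z^*=\mathbb E_{m\sim\xi^V}\prod_{uv\in E}(1-\tau m_um_v)^L.$$

The multilinear function $-\sum_{uv}m_um_v$ has maximum $\alpha^2\,\mathrm{OPT}$ on $[-\alpha,\alpha]^V$. Since $\ln(1-x)\le-x$,
$$\ln Z^*\le L\tau\alpha^2\,\mathrm{OPT}.$$

For a lower bound, take an optimal $z$. With probability $q^M$, every $m_u$ is within $\tau$ of $\alpha z_u$, and then $|m_um_v-\alpha^2z_uz_v|\le2\tau$. Since $\ln(1-x)\ge-x-x^2$ for $|x|\le1/2$,
$$\ln Z^*\ge L\tau\alpha^2\,\mathrm{OPT}-\tfrac92L\tau^2M+M\ln q.$$

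An approximation of $p$ within a factor $e^M$ therefore determines OPT within additive error
$$M\left(\frac{9\tau}{2\alpha^2}+\frac{1+\ln(2/q)}{L\tau\alpha^2}\right).$$
Choose $\tau$ small and then $L$ large, so that this is less than $\zeta M$. Finally choose $c$ with $cn\le M$. □

### 5.3 Explicit Thresholds

Call $\theta^*$ the *threshold* of a family of forests if, for networks on these forests with all strengths at most a fixed $\theta$, the scheme of Theorem 4 exists when $\theta<\theta^*$ and the hardness of Theorem 5 holds when $\theta>\theta^*$.

**Corollary 1.** *Forests of maximum degree $\Delta\ge2$ have threshold*
$$\frac1{2\sqrt{\Delta-1}+\sqrt{2\Delta-3}}.$$
*In particular, Markov chains have threshold $1/3$. Disjoint unions of stars with at most $d\ge2$ leaves have threshold $1/\sqrt{2d-1}$.*

*Proof.* The eigenvalue $\lambda$ is monotone in the strengths, so we may take them all equal to $\theta$. Put $q=\sqrt{\Delta-1}$. The adjacency operator $A$ of the infinite $\Delta$-regular tree has spectrum $[-2q,2q]$ [Kesten, 1959]. For $\theta<1/q$, the columns of $K=(\theta^{\mathrm{dist}(u,v)})$ are square-summable, and direct multiplication gives
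$$\big((1+q^2\theta^2)I-\theta A\big)K=(1-\theta^2)I.$$
So $\|K\|=(1-\theta^2)/(1-q\theta)^2$. This norm is the supremum of $\lambda$ over finite subtrees. It increases strictly with $\theta$ and equals 2 at the stated value. Disjoint Markov chains can be joined into one by edges of strength 0.

For a star with $d$ leaves, $\lambda-1$ is the positive root of $x^2-(d-1)\theta^2x-d\theta^2$. It crosses 1 when $(2d-1)\theta^2=1$. □

The value $1/3$ is the uniqueness threshold of the Ising model on the 4-regular tree, as one expects from gluing a path to itself. It corresponds to each rule copying its predecessor with probability $2/3$. That special case is close to Sly and Sun [2012]. Lemmas 4 and 5 are what allow arbitrary shapes and strengths.

## 6 Conclusion

The fixed-parameter result of Bigot *et al.* does not extend to general Bayesian networks over the rules, even with an inference oracle. Unless $\mathrm{FP}=\#\mathrm P$, its exact form extends to precisely those subgraph-closed classes whose skeletons become matchings after deleting boundedly many vertices. For forest-shaped networks, its approximate form extends up to the eigenvalue 2 and, unless $\mathrm{NP}=\mathrm{RP}$, not beyond.

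Two gaps remain. We do not decide the critical case $\lambda=2$. For exact computation with correlated pairs, we only place the best base of the exponential between 2 (under SETH) and 4.
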